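\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Autocovariance Least-squares under Unknown Inputs: A Short Proof of
Non-uniqueness under a Rank Condition, and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Kong, Sukkarieh, Arnold, Chen and Zheng asserts that
autocovariance least-squares (ALS) cannot jointly identify the process and
measurement noise covariances of a linear system whose unknown input has a
feedthrough matrix of full column rank. It is stated for every noise shaping
matrix $G$ of full column rank, but its proof requires $G$ to be square. We
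obtain both parts of the theorem from one explicit null vector of the ALS
matrix. The argument applies whenever the columns of $[B\ \ G]$ are linearly
dependent, where $B$ is the unknown input matrix, and hence to every square
$G$. Some restriction is unavoidable, since a four-state example shows that
the theorem is false as originally stated. We also determine exactly which
pairs $(B,G)$ force non-uniqueness among symmetric matrices, whatever the
remaining system matrices and the stable unbiased filter.
\end{abstract}

\section{Introduction}

Faults, attacks and other disturbances without a usable statistical model are
commonly represented as arbitrary unknown inputs. Hautus \cite{Hautus}
identified strong detectability as the condition under which the state can
still be estimated. For stochastic systems, unbiased minimum-variance filters
and their stability have been studied in, e.g., \cite{Gillijns}--\cite{Yong}.
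The optimal gains of these filters depend on the process noise covariance $Q$
and the measurement noise covariance $R$, which usually must be estimated.

A standard tool for this task is autocovariance least-squares (ALS)
\cite{Odelson}--\cite{Arnold}. One runs a stable suboptimal filter and fits
$Q$ and $R$ to the autocovariances of its innovations. The fit is unique
exactly when a certain matrix $\HH$ has full column rank. Kong et al.\
\cite{Kong22} adapted ALS to unknown inputs with a feedthrough matrix of full
column rank. Their main result \cite[Theorem 2]{Kong22} gives a criterion for
$\HH$ to have full column rank and asserts that it is never met. The proof,
whose method they attribute to Arnold \cite[Chap.~3]{Arnold}, argues first
that three rank conditions are sufficient, then that each is necessary, and
finally that one of them contradicts the unbiasedness of the filter.

Later work has turned to measurement difference methods. Rank-one test
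matrices are used in \cite{Kong23} to derive necessary conditions for
uniqueness in the single-step method. Kost et al.\ \cite[Sec.~V-C]{Kost}
observe, for systems without feedthrough, that eliminating the unknown input
also eliminates the process noise when the two have the same shaping matrix.
We know of no other proof of \cite[Theorem 2]{Kong22}, and of no correction
to it.

A correction is needed, however. The theorem allows any noise shaping matrix
$G$ of full column rank, and \emph{in that generality it is false}. Its proof
uses a right inverse of $G\otimes G$, which exists only when $G$ is square.
Working in the setting of \cite{Kong22}, and writing $B$ for the unknown input
matrix, we show that (i) both parts of the theorem follow from one explicit
null vector whenever the columns of $[B\ \ G]$ are dependent, in particular
for every square $G$ (Theorem~\ref{main}); (ii) the only other pairs $(B,G)$
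that force non-uniqueness among symmetric matrices are those with more than
half as many unknown inputs as states (Theorem~\ref{sharp}); (iii) there is a
system satisfying all hypotheses of \cite[Theorem 2]{Kong22} for which $\HH$
has full column rank (Section~\ref{examples}). The form of our null vector
comes from one case of the proof in \cite{Kong22}; Remark~\ref{compare}
explains what is borrowed and what is removed.

Section~\ref{prelim} describes the model. Section~\ref{analysis} sets up the
ALS problem and proves the two theorems. Section~\ref{examples} gives the
examples, and Section~\ref{conclusion} concludes.
\textbf{Notation:} $X\T$ is the transpose of $X$, $X_s$ is the vector of its
stacked columns, and $\otimes$ is the Kronecker product. $[X\ \ Y]$ places $X$
and $Y$ side by side. $I_n$ is the identity matrix of order $n$, and $e_i$ is
its $i$th column.

\section{Preliminaries and Problem Statement}\label{prelim}

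The plant is
\begin{equation}\label{plant}
\left\{
\begin{aligned}
x_{k+1}&=Ax_k+Bd_k+Gw_k,\\
y_k&=Cx_k+Dd_k+v_k,
\end{aligned}
\right.
\end{equation}
with state $x_k\in\mathbf{R}^n$, output $y_k\in\mathbf{R}^p$ and unknown input
$d_k\in\mathbf{R}^q$, where $q\geq1$. The noises $w_k\in\mathbf{R}^g$ and
$v_k\in\mathbf{R}^p$ are white, Gaussian, zero-mean and mutually uncorrelated,
with covariances $Q$ and $R$, and are independent of $x_0$. As in
\cite{Kong22}, the five system matrices are known, $(A,C)$ is detectable,
$\rank(G)=g$ and $\rank(D)=q$.

Since $\rank(D)=q$, the rank matching condition of Hautus \cite{Hautus} holds
automatically, and strong detectability reduces to
\begin{equation}\label{strong}
\rank\begin{bmatrix}\lambda I_n-A&-B\\ C&D\end{bmatrix}=n+q
\end{equation}
for all complex $\lambda$ with $|\lambda|\geq1$.

\begin{problem}
For a strongly detectable system (\ref{plant}), find conditions on $B$ and $G$
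under which ALS cannot determine the pair $(Q,R)$ uniquely.
\end{problem}

\section{Joint Identifiability of Q and R in the ALS Framework}\label{analysis}

We first recall the ALS problem of \cite{Kong22} and then give the short
proof. The last subsection, on which that proof does not depend, examines how
far its hypothesis can be relaxed.

\subsection{The filter and the ALS problem}

The filter used in \cite{Kong22} has the structure of \cite{Gillijns}. With
the innovation $\widetilde y_k=y_k-C\widehat x_{k|k-1}$, it reads
\begin{gather*}
\widehat d_k=F\widetilde y_k,\qquad
\widehat x_{k|k}=\widehat x_{k|k-1}+L\widetilde y_k,\\
\widehat x_{k+1|k}=A\widehat x_{k|k}+B\widehat d_k.
\end{gather*}
Put $K=AL+BF$ and $A_c=A-KC$. The gains are designed to make the filter
unbiased and stable:
\begin{equation}\label{gains}
FD=I_q,\qquad LD=0,\qquad A_c\text{ is Schur stable}.
\end{equation}
We call such a filter \emph{admissible}. Note that (\ref{gains}) gives $KD=B$.

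The prediction error $\widetilde x_k=x_k-\widehat x_{k|k-1}$ and the
transformed innovation $\mathcal{Y}_k=L\widetilde y_k$ are then free of $d_k$:
\[
\widetilde x_{k+1}=A_c\widetilde x_k+Gw_k-Kv_k,\qquad
\mathcal{Y}_k=LC\widetilde x_k+Lv_k.
\]
In steady state, the covariance of $\widetilde x_k$ is the unique solution $P$
of
\begin{equation}\label{lyap}
P-A_cPA_c\T=GQG\T+KRK\T,
\end{equation}
and the autocovariances
$\Gamma_j=\mathrm{E}(\mathcal{Y}_{k+j}\mathcal{Y}_k\T)$ are
\begin{equation}\label{auto}
\begin{aligned}
\Gamma_0&=L(CPC\T+R)L\T,\\
\Gamma_j&=LCA_c^{j-1}(A_cPC\T-KR)L\T,\quad j\geq1.
\end{aligned}
\end{equation}
These equations define $\Gamma_j$ as a linear function of arbitrary real
matrices $Q$ and $R$. For a window length $N$, the ALS matrix $\HH$ is defined
by
\begin{equation}\label{H}
\HH\Xi=\begin{bmatrix}\Gamma_0\\ \vdots\\ \Gamma_{N-1}\end{bmatrix}_s,
\qquad \Xi=\begin{bmatrix}Q_s\\ R_s\end{bmatrix}.
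\end{equation}
This is the matrix written out with Kronecker products in
\cite[Eq.~(19)]{Kong22}. Given the vector $b$ of sample autocovariances and a
weight $\mathcal{W}>0$, the ALS problem is
\begin{equation}\label{als}
\min_{\Xi}\ \|\HH\Xi-b\|_{\mathcal{W}}^2.
\end{equation}
We identify $\Xi$ with the pair $(Q,R)$. A null vector of $\HH$ is a
difference of two equally good fits, so its two matrices need not be positive
semidefinite.

\subsection{Q and R are not jointly identifiable under a rank condition}

The hypothesis that we add to those of \cite{Kong22} is
\begin{equation}\label{overlap}
\rank[B\ \ G]<q+g.
\end{equation}
It holds automatically if $q+g>n$, and so whenever $G$ is square. This
includes the case where the shaping matrix is unknown and one takes $G=I_n$.

\begin{theorem}\label{main}
Suppose that system (\ref{plant}) satisfies (\ref{overlap}) and is equipped
with an admissible filter. Then, for every $N\geq1$:

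(i) $\HH$ has full column rank if and only if
\begin{equation}\label{criterion}
\rank(A)=\rank(C)=n,\qquad \rank(L)=p;
\end{equation}

(ii) condition (\ref{criterion}) fails, and the solution of the ALS problem
(\ref{als}) is not unique.
\end{theorem}

\begin{pf}
By (\ref{overlap}) and $\rank(G)=g$, there are vectors $u\neq0$ and $h$ with
$Bu=Gh$. Put $z=Du\neq0$. By (\ref{gains}), $Lz=0$ and $Kz=Bu=Gh$. Hence the
nonzero pair
\begin{equation}\label{null}
Q=-hh\T,\qquad R=zz\T
\end{equation}
satisfies $GQG\T+KRK\T=0$ and $RL\T=0$. The first identity gives $P=0$ in
(\ref{lyap}), and the second then makes every $\Gamma_j$ in (\ref{auto})
vanish. Thus $\HH$ has a nonzero null vector, which can be added to any
solution of (\ref{als}). Also, $Lz=0$ gives $\rank(L)<p$. This proves (ii),
and it proves (i) because both sides of the equivalence are false.
\end{pf}

\begin{remark}\label{compare}
The choice $P=0$, $R=zz\T$ with $Lz=0$ is one of the three necessity cases in
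\cite{Kong22}. The simplification rests on two observations. First, this case
always occurs, so it settles both parts of the theorem. The sufficiency
argument, its observability matrix, the assumption $N\geq n+1$ and the cases
for $A$ and $C$ can all be dropped. Second, taking $z$ in the range of $D$
lets us read $Q$ off from $KD=B$. In \cite{Kong22}, $Q$ is instead computed
from (\ref{lyap}) using
$\mathcal{M}\T(\mathcal{M}\mathcal{M}\T)^{-1}$ with $\mathcal{M}=G\otimes G$.
That step fails for $g<n$, because $\mathcal{M}\mathcal{M}\T$ has order $n^2$
and rank $g^2$.
\end{remark}

\begin{remark}
The null vector has a direct interpretation. Let $\varepsilon_k$ be an
independent scalar white Gaussian noise of unit variance. In (\ref{plant}),
the two triples of input and noises
\[
(d_k,\ w_k+h\varepsilon_k,\ v_k),\qquad
(d_k+u\varepsilon_k,\ w_k,\ v_k-z\varepsilon_k)
\]
produce the same states and outputs. Their noise covariances are
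$(Q+hh\T,R)$ and $(Q,R+zz\T)$. Hence, under (\ref{overlap}), if the unknown
input is allowed to be correlated with the measurement noise, no method based
on the outputs can distinguish these two pairs.
\end{remark}

\begin{remark}
Without unknown inputs ($q=0$), condition (\ref{criterion}) can hold. This
case is outside Theorem~\ref{main}, but for square $G$ and $N\geq2$ the
argument for (i) in \cite{Kong22} can be condensed as follows. Under
(\ref{criterion}), $L$ and $LC$ have left inverses, so $\Gamma_0=\Gamma_1=0$
gives $R=-CPC\T$ and $0=A_cPC\T-KR=APC\T$. Then $P$, $R$ and $Q$ vanish in
turn. If (\ref{criterion}) fails, choose $z\neq0$ and set $(P,R)=(0,zz\T)$
with $Lz=0$, or $(P,R)=(zz\T,-Czz\T C\T)$ with $Az=0$ or $Cz=0$. All
$\Gamma_j$ vanish, and solving (\ref{lyap}) for $Q$ gives a null vector, which
is nonzero because $(P,R)\neq0$.
\end{remark}

\subsection{The pairs (B, G) that force non-uniqueness}

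Differences of covariances are symmetric, so the null vectors that matter for
identification are those with symmetric $Q$ and $R$, such as (\ref{null}). For
these, and for $2q\leq n$, no condition on $(B,G)$ weaker than (\ref{overlap})
suffices.

\begin{theorem}\label{sharp}
Fix $N\geq2$, $B\in\mathbf{R}^{n\times q}$ with $q\geq1$, and
$G\in\mathbf{R}^{n\times g}$ of full column rank. The following are
equivalent:

(a) for all $p$, $A$, $C$, $D$ and every admissible filter, $\HH$ has a
nonzero null vector with symmetric $Q$ and $R$;

(b) condition (\ref{overlap}) holds or $2q>n$.
\end{theorem}

\begin{pf}
Assume (b). In view of (\ref{null}), we may suppose that (\ref{overlap})
fails, so that $\rank(B)=q$ and $2q>n$. The $2q$ columns of $[AB\ \ B]$ are
dependent. Hence $ABu=Bu'$ for some $u\neq0$ and $u'$. Put $\xi=Bu\neq0$,
$z=Du$ and $a=C\xi-Du'$. Then
\[
Lz=0,\quad Kz=\xi,\quad La=LC\xi,\quad Ka=-A_c\xi.
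\]
For $Q=0$ and $R=zz\T-aa\T$, the solution of (\ref{lyap}) is
$P=\xi\xi\T\neq0$, so $R\neq0$. Moreover,
\begin{align*}
\Gamma_0&=(LC\xi-La)(LC\xi)\T=0,\\
\Gamma_j&=LCA_c^{j-1}(A_c\xi+Ka)(LC\xi)\T=0,\quad j\geq1.
\end{align*}
This proves (a).

Now assume that (b) fails. Then the range of $B$ has a complement $V$ that
contains the range of $G$, and $\dim V=n-q\geq q$. Let
$E\in\mathbf{R}^{n\times q}$ have independent columns in $V$, and let
$\Pi\in\mathbf{R}^{q\times n}$ vanish on $V$ and satisfy $\Pi B=I_q$. Put
$M=B+E$, so that $\Pi M=I_q$. Since $M$ and $B$ both have rank $q$, there is a
nonsingular $A$ with $AM=B$. Take $p=q+n$ and
\[
C=\begin{bmatrix}0\\ I_n\end{bmatrix},\quad
D=\begin{bmatrix}I_q\\ 0\end{bmatrix},\quad F=D\T,\quad L=C\T.
\]
Then $K=[B\ \ A]$ and $A_c=0$, and the filter is admissible.

Let $(Q,R)$ be a symmetric null vector, and partition $R$ into blocks $R_{ij}$
according to $p=q+n$. The equation $\Gamma_1=0$ reads $BR_{12}+AR_{22}=0$,
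that is, $R_{22}=-MR_{12}$. Being symmetric with range in that of $M$, the
matrix $R_{22}$ equals $MXM\T$ for a symmetric $X$, and then $R_{12}=-XM\T$.
It follows that $KRK\T=B(R_{11}-X)B\T$, so $\Gamma_0=0$ reads
\[
GQG\T+B(R_{11}-X)B\T+MXM\T=0.
\]
Multiplying on the left by $\Pi$ gives $R_{11}B\T+XE\T=0$. Since $[B\ \ E]$
has full column rank, $R_{11}=X=0$. Hence $R=0$ and $Q=0$, and (a) fails.
\end{pf}

Since $LD=0$ always rules out (\ref{criterion}), both conclusions of
Theorem~\ref{main} also hold when (\ref{overlap}) is replaced by $2q>n$.

\begin{remark}\label{detect}
Every system with an admissible filter, including the one just constructed,
meets the detectability hypotheses of \cite{Kong22}. Indeed, $(A,C)$ is
detectable because $A-KC$ is stable. If $(\lambda I_n-A)x=Bd$ and $Cx+Dd=0$,
then $Bd=KDd=-KCx$, so $A_cx=\lambda x$. For $|\lambda|\geq1$ this forces
$x=0$ and then $d=0$, which is (\ref{strong}).
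\end{remark}

\section{Examples}\label{examples}

In the numerical example of \cite{Kong22}, $G=I_2$, $B=[0\ \ 1]\T$ and
$D=[1\ \ 0]\T$. With $u=1$, the null vector (\ref{null}) is
$Q=\operatorname{diag}(0,-1)$, $R=\operatorname{diag}(1,0)$. Thus variance can
be moved from the second process noise component to the first measurement
noise component without changing any $\Gamma_j$.

We next show that (\ref{overlap}) cannot simply be omitted from
Theorem~\ref{main}. Let $n=4$, $p=2$, $q=g=1$, and
\begin{gather*}
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\1&0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\\0\\0\end{bmatrix},\quad
G=\begin{bmatrix}1\\0\\0\\0\end{bmatrix},\\
C=\begin{bmatrix}0&0&0&0\\1&0&0&0\end{bmatrix},\quad
D=\begin{bmatrix}1\\0\end{bmatrix}.
\end{gather*}
Choose $F=[1\ \ 0]$ and $L=[0\ \ e_1]$. Then $FD=1$, $LD=0$ and
$K=[B\ \ e_4]$, and $A_c=A-e_4e_1\T$ is the nilpotent upper shift. The filter
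is therefore admissible. By Remark~\ref{detect}, all hypotheses of
\cite[Theorem 2]{Kong22} hold for $N\geq5$.

For a scalar $Q$ and any $R=(r_{ij})\in\mathbf{R}^{2\times2}$, symmetric or
not, the right-hand side of (\ref{lyap}) is
\[
Z=\begin{bmatrix}
Q+r_{11}&r_{11}&0&r_{12}\\
r_{11}&r_{11}&0&r_{12}\\
0&0&0&0\\
r_{21}&r_{21}&0&r_{22}
\end{bmatrix}.
\]
Since $A_c$ is the shift, the entries of $P$ are the diagonal sums
$P_{ij}=Z_{ij}+Z_{i+1,j+1}+\cdots$. In particular,
\[
Pe_1=\begin{bmatrix}Q+2r_{11}+r_{22}&r_{11}&r_{21}&r_{21}\end{bmatrix}\T.
\]
We have $LC=e_1e_1\T$, so $\Gamma_j=\gamma_je_1e_1\T$ for scalars $\gamma_j$.
By (\ref{auto}), $\gamma_0=P_{11}+r_{22}$, and $\gamma_1,\dots,\gamma_4$ are
the entries of $A_cPe_1-r_{12}B-r_{22}e_4$. Explicitly,
\begin{gather*}
\gamma_0=Q+2r_{11}+2r_{22},\qquad \gamma_1=r_{11}-r_{12},\\
\gamma_2=r_{21}-r_{12},\qquad \gamma_3=r_{21},\qquad \gamma_4=-r_{22}.
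\end{gather*}
Read from last to first, these equations determine $r_{22}$, $r_{21}$,
$r_{12}$, $r_{11}$ and $Q$. Hence $\HH$ has full column rank for every
$N\geq5$, and (\ref{als}) has a unique solution, although
$\rank(C)=\rank(L)=1$. This contradicts both the equivalence in part (i) and
the non-uniqueness in part (ii) of \cite[Theorem 2]{Kong22}. It also
contradicts \cite[Corollary 1]{Kong22}, which asserts non-uniqueness of each
covariance when the other is known.

\section{Conclusions}\label{conclusion}

For unknown inputs with a feedthrough matrix of full column rank and a stable
unbiased filter, the non-uniqueness theorem of \cite{Kong22} follows from the
single null vector (\ref{null}), provided that the columns of $[B\ \ G]$ are
dependent. This covers every square $G$, which is the case that the original
proof requires. For tall $G$ the unrestricted statement is false, and ALS can
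identify both covariances. Among symmetric matrices, $B$ and $G$ alone force
non-uniqueness exactly when $\rank[B\ \ G]<q+g$ or $2q>n$. We have not
classified the individual systems outside these two cases, nor treated
rank-deficient feedthrough.

\end{document}
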